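# Globally Consistent Likelihood Component Analysis via a Penalized Entropy Power Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood component analysis (LCA) extracts $Q$ independent non-Gaussian components from $T$-variate data whose remaining components are Gaussian. Its known consistency theorems need the true $Q$, together with either the true source densities or a neighborhood of the true unmixing matrix. We remove these requirements. We fit tilted Gaussian densities, regularize the third derivative of the tilt, and prove that the maximized penalized likelihood satisfies a strict entropy power inequality at every level of smoothing. The global maximizer is then strongly consistent, with $\sqrt n$-asymptotically normal directions, for all non-Gaussian sources of finite variance. Fitting too few components returns the leading sources. Fitting too many leaves the limiting distribution unchanged and gives a consistent estimator of $Q$. Consistency extends to dependent observations, to non-Gaussian noise below a sharp threshold, and to $T=o(n)$. The order of the penalty matters: with the second-derivative penalty of Spline-LCA and ProDenICA, every fixed level of smoothing is inconsistent for some sources.

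## 1 Introduction

In independent component analysis (ICA), an observed vector is an invertible linear image of a latent vector with independent entries, at most one of them Gaussian. Linear non-Gaussian component analysis (LNGCA) allows any number of Gaussian entries:
$$X=M_SS+M_NN.\tag{1}$$
Here $X\in\mathbb R^T$ is observed, $S\in\mathbb R^Q$ contains the independent non-Gaussian sources, and $N\in\mathbb R^{T-Q}$ is Gaussian noise. Risk, Matteson and Ruppert (2015), hereafter RMR, estimate this model by likelihood component analysis (LCA). LCA maximizes a sum of marginal log-likelihoods over orthonormal projections of the whitened data.

RMR prove two consistency theorems. Their Theorem 2 concerns the global maximizer but uses the true source densities. Their Theorem 3 allows working densities $p_q$, with scores $r_q=(\log p_q)'$, provided that
$$E\,S_qr_q(S_q)-E\,r_q'(S_q)>0\tag{2}$$
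and that the search is confined to a neighborhood of the unknown truth. Their Theorem 4 adds asymptotic normality under fourth moments. All three take $Q$ known, $T$ fixed and the sample iid. They give no consistency theorem for Spline-LCA, the version that estimates the densities, and they leave the choice of $Q$ open.

We study Spline-LCA with a modified penalty and prove the following for arbitrary fixed, finite tuning constants.

1. The global maximizer is strongly consistent under RMR's identifiability assumptions alone. The sources need no densities and no moments beyond the second. Condition (2) holds automatically, and the estimated directions are $\sqrt n$-asymptotically normal.
2. The number $Q^*$ of fitted components is arbitrary. For $Q^*<Q$ we recover the leading sources. For $Q^*>Q$ we recover all sources, with the same limiting distribution as for $Q^*=Q$, and we also recover $Q$.
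3. Consistency persists for stationary ergodic data, and for non-Gaussian noise with dependent coordinates up to a sharp threshold. For iid data with Gaussian noise it persists when $T=o(n)$, with rate $\sqrt{T/n}$ if $Q^*\le Q$.

We also show that RMR's own penalty does not give consistency for all sources at any fixed level of smoothing.

### 1.1 Motivation for the penalty

Let $D(Y)$ be the relative entropy of $Y$ with respect to the standard normal law. The entropy power inequality (Stam, 1959; Dembo et al., 1991) has the equivalent form
$$D\Big(\sum_ja_jY_j\Big)\le\sum_ja_j^2D(Y_j),\qquad\sum_ja_j^2=1,\tag{3}$$
for independent $Y_j$ with mean zero and unit variance. Thus mixing cannot improve the likelihood when the density is unrestricted. But the unrestricted sample likelihood is infinite, and a penalized likelihood need not inherit (3).

We prove that it does for a suitable penalty. The proof turns a tilt $g$ for the mixture into a tilt for $Y_j$ by averaging translates of $a_j^{-2}g(a_jx)$. This rescaling multiplies $\int(g^{(m)})^2$ by $|a_j|^{2m-5}$. The factor is at most one for $m=3$. It exceeds one for $m=2$ whenever $0<|a_j|<1$.

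### 1.2 Relation to other methods

The closest result for (1) is that of Virta et al. (2016). Their cumulant estimator is globally consistent and asymptotically normal under eighth moments, provided that each source has nonzero skewness or excess kurtosis. Jin et al. (2017) propose further estimators and a resampling test for $Q$, which they assess by simulation. Nordhausen et al. (2017) test the dimension with fourth moments. We know of no earlier estimator of (1), with several Gaussian components, that is proved asymptotically normal for every non-Gaussian source law of finite variance.

More is known for ICA. Chen and Bickel (2005, 2006) give $\sqrt n$-consistent and efficient estimators, and Samworth and Yuan (2012) prove consistency of log-concave maximum likelihood. Auddy and Yuan (2023) treat growing dimension under a kurtosis condition. Laplante et al. (2026) and Jha et al. (2026) use an analogue of (3) for the Wasserstein distance to the normal law. The former prove consistency with more than four moments and at most one Gaussian source, but give no limiting distribution.

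Several of our ingredients are established. Tilted Gaussians are the basis of ProDenICA (Hastie and Tibshirani, 2003). The third-derivative penalty is Silverman's (1982), and total variation regularization appears in Koenker and Mizera (2007). The use of (3) to justify projection indices goes back to Donoho (1981) and Huber (1985); see Cruces et al. (2001) and Pham (2006) for extraction of a subset of sources. Our inequality combines the duality between penalized likelihood and maximum entropy (see Dudík et al., 2007) with Lindeberg replacement, as used for the ideal metrics of Zolotarev (1976). Our estimating equations follow Miettinen et al. (2015), Virta et al. (2016) and RMR.

Section 2 states the model and Section 3 the inequality. Section 4 contains the main results on estimation, and Section 5 treats the second-derivative penalty. The proofs are collected in the Supplement.

## 2 LNGCA

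Write $Z=(S^\top,N^\top)^\top$ and $M=[M_S,M_N]$. Throughout, $G$ is a standard normal variable with density $\phi$, independent of everything else. We write $|\cdot|$ for the Euclidean norm and $e_j$ for the coordinate vectors.

**Assumption 1.** The sources $S_1,\dots,S_Q$, $Q\ge1$, are independent and non-Gaussian, each with mean zero and variance one.

**Assumption 2.** $M$ is invertible.

**Assumption 3.** $N$ is standard normal and independent of $S$.

These are RMR's conditions for identifiability. The last can often be weakened.

**Assumption 3′.** $N$ is independent of $S$, with mean zero and identity covariance.

We observe $X_i=MZ_i$, $i=1,\dots,n$, where each $Z_i$ has the law of $Z$, under one of two schemes.

- **Scheme I.** The model is fixed and $(Z_i)$ is stationary and ergodic. Limits are almost sure.
- **Scheme II.** The sample is iid, Assumption 3 holds, $Q^*$ and the law of $S$ are fixed, and $T=T_n=o(n)$. Limits are in probability.

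We assess an unmixing estimate $\hat B\in\mathbb R^{Q^*\times T}$ through $\hat C=\hat BM$, with rows $\hat c_q^\top$. The $q$th fitted component recovers $S_j$ when $\hat c_q$ approaches $\pm e_j$. RMR's estimate is $\hat B\hat\Sigma_X^{1/2}$, where $\hat\Sigma_X$ is the sample covariance with divisor $n$. For fixed $T$ and $Q^*=Q$, consistency in their sense therefore means that $\hat C\to[I_Q,0]$ up to signed permutations of the rows.

## 3 Penalized Non-Gaussianity

Let $\mathcal H$ be the Hilbert space of functions $g$ with $g(0)=0$, $g''$ locally absolutely continuous, and
$$\|g\|^2=g'(0)^2+g''(0)^2+\|g'''\|_2^2<\infty.$$
Fix $\gamma>0$ and $K\in(0,\infty]$, and put
$$\mathcal G=\{g\in\mathcal H:\|g'''\|_1\le K\},\qquad\Omega(g)=\gamma\|g'''\|_2^2,\qquad\Lambda(g)=\log\int e^g\phi.$$
Set $\rho=2$ if $K<\infty$ and $\rho=3$ if $K=\infty$. We always assume $E|Z|^\rho<\infty$, which adds nothing when $K$ is finite. Under Scheme II we take $K$ finite.

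Let $\mathcal P$ be the set of laws on $\mathbb R$ with mean zero, variance one and a finite $\rho$th moment, with the Wasserstein metric $\mathcal W_\rho$. We identify a variable with its law. For $Y\in\mathcal P$ define
$$\ell(Y,g)=E\,g(Y)-\Lambda(g)-\Omega(g),\qquad J(Y)=\sup_{g\in\mathcal G}\ell(Y,g).\tag{4}$$
Thus $J$ is the largest penalized log-likelihood ratio of a tilted density $\phi e^{g-\Lambda(g)}$ against $\phi$.

**Proposition 1.** *The supremum in (4) is attained at a unique $g_Y$. The maps $Y\mapsto J(Y)\in[0,\infty)$ and $Y\mapsto g_Y\in\mathcal H$ are continuous on $\mathcal P$. The following are equivalent: $Y$ is Gaussian; $g_Y=0$; $\Omega(g_Y)=0$; $J(Y)=0$.*

**Theorem 1.** *Let $Y_1,\dots,Y_m\in\mathcal P$ be independent, let $\sum_ja_j^2=1$, and put $Y=\sum_ja_jY_j$. Then*
$$J(Y)+\Big(1-\sum_j|a_j|^3\Big)\Omega(g_Y)\le\sum_ja_j^2J(Y_j).\tag{5}$$

The second term on the left is positive whenever $Y$ is non-Gaussian and at least two coefficients are nonzero. An infinitesimal Gaussian perturbation gives a penalized logarithmic Sobolev inequality.

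**Corollary 1.** *For every $Y\in\mathcal P$, $\;E\,Yg_Y'(Y)-E\,g_Y''(Y)\ge2J(Y)$.*

The fitted density has score $r(x)=g_Y'(x)-x$. Hence it satisfies (2) for every non-Gaussian source, however poorly it approximates the source law.

## 4 Semi-parametric LCA

Fix $1\le Q^*\le T$. We estimate the unmixing matrix and the tilts by any global maximizer $(\hat B,\hat g_1,\dots,\hat g_{Q^*})$ of
$$\sum_{q=1}^{Q^*}\Big[\frac1n\sum_{i=1}^ng_q\{b_q^\top(X_i-\bar X)\}-\Lambda(g_q)-\Omega(g_q)\Big]\tag{6}$$
over $g_q\in\mathcal G$ and matrices $B$, with rows $b_q^\top$, such that $B\hat\Sigma_XB^\top=I$. By Proposition 1 and compactness, a maximizer exists whenever $\hat\Sigma_X$ is nonsingular. Let $\hat J_q$ be the $q$th summand at the maximum, and order the rows so that $\hat J_1\ge\dots\ge\hat J_{Q^*}$.

Write $J_q=J(S_q)$ and label the sources so that $J_1\ge\dots\ge J_Q>0$. Put
$$k=\min(Q^*,Q),\qquad J_N=\max_{|b|=1}J(b^\top N),$$
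with $J_N=0$ if $Q=T$.

**Theorem 2.** *Suppose Assumptions 1, 2 and 3′.*

*(a) Suppose either that Assumption 3 holds, or that $Q^*\le Q$ and $J_{Q^*}>J_N$. Under Scheme I or II, there are random signs $\epsilon_q$ and distinct random indices $\pi(q)\le Q$, with $J_{\pi(q)}=J_q$, such that*
$$|\hat c_q-\epsilon_qe_{\pi(q)}|\to0,\qquad\hat J_q\to J_q,\qquad\|\hat g_q-g_{\epsilon_qS_{\pi(q)}}\|\to0\qquad(q\le k).$$
*For $Q<q\le Q^*$, the first $Q$ entries of $\hat c_q$ tend to zero, as do $\hat J_q$ and $\|\hat g_q\|$.*

*(b) Under Scheme I, if $Q^*\le Q$ and $J_{Q^*}<J_N$, then almost surely every limit point of $\hat C$ has a row outside $\{\pm e_1,\dots,\pm e_Q\}$.*

With $Q^*=Q$ and $K<\infty$, part (a) gives the conclusion of RMR's Theorems 2 and 3 under Assumptions 1–3 alone. It uses neither the true densities nor a neighborhood of the truth.

For the limiting distribution, write $g_q=g_{S_q}$ and
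$$\eta_q=E\,g_q'(S_q),\qquad\lambda_q=E\,S_qg_q'(S_q),\qquad\delta_q=E\,g_q''(S_q),\qquad\tau_q=\lambda_q-\delta_q,$$
$$\psi_q(s)=g_q'(s)-\eta_q-\lambda_qs,\qquad\omega_q=E\,\psi_q(S_q)^2.$$
These constants are finite, and $\tau_q\ge2J_q>0$ by Corollary 1. Let $\mathbb E_n$ denote the sample average and $\hat\sigma_q^2$ the sample variance of $S_q$.

**Theorem 3.** *Suppose the hypotheses of Theorem 2(a), with an iid sample. If $Q^*<Q$, suppose $J_{Q^*}>J_{Q^*+1}$. Under Scheme II, suppose $Q^*\le Q$. Permute the rows and choose signs so that $|\hat c_q-e_q|\to0$ for $q\le k$. Then, in Euclidean norm,*
$$\hat c_q=\hat\sigma_q^{-1}e_q+\mathbb E_n\zeta_q+o_p\big(\sqrt{T/n}\big),\qquad q\le k,\tag{7}$$
*where $\zeta_{qq}=0$ and*
$$\zeta_{qj}=\frac{\psi_q(S_q)S_j-\psi_j(S_j)S_q-\tau_jS_qS_j}{\tau_q+\tau_j}\quad(j\le k,\ j\ne q),\qquad\zeta_{qj}=\frac{\psi_q(S_q)Z_j}{\tau_q}\quad(j>k).$$
*For fixed $T$, the variables $\sqrt n\,\hat c_{qj}$, $q\le k$, $j\ne q$, are jointly asymptotically normal with mean zero and variances*
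$$\frac{\omega_q+\omega_j+\tau_j^2}{(\tau_q+\tau_j)^2}\quad(j\le k),\qquad\frac{\omega_q}{\tau_q^2}\quad(j>k).\tag{8}$$
*If $T\to\infty$, then $(n/T)\sum_{j\ne q}\hat c_{qj}^2\to\omega_q/\tau_q^2$ in probability.*

The factor $\hat\sigma_q^{-1}$ affects only the scale of a component. It is $\sqrt n$-asymptotically normal if $ES_q^4<\infty$, but the directions do not need this moment. For fixed $T$, expansion (7) is the same for every $Q^*\ge Q$, so surplus components cost nothing to first order. They can also be recognized.

**Corollary 2.** *Suppose Assumptions 1–3, an iid sample, fixed $T$, and $Q^*\ge Q$; for example, $Q^*=T$. Then $\hat J_q=O_p(1/n)$ for $q>Q$. Consequently $\hat Q=\#\{q:\hat J_q>(\log n)/n\}$ satisfies $P(\hat Q=Q)\to1$.*

For smooth sources, the cost of estimating the densities vanishes with the penalty.

**Proposition 2.** *Suppose each $S_q$ has a density proportional to $\phi e^{g_q^*}$ with $g_q^*\in\mathcal G$, and let $I_q$ be its Fisher information for location. As $\gamma\downarrow0$, $g_q\to g_q^*$ in $\mathcal H$, and both $\tau_q$ and $\omega_q$ tend to $I_q-1$.*

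For $k=Q$, the resulting limits of (8) are the variances that RMR's Theorem 4 gives for their oracle estimator.

## 5 Spline-LCA with the Second-derivative Penalty

After maximizing over the tilts and dropping constants, the Spline-LCA objective (equation (11) of RMR) is $\sum_qJ^{(2)}_{\gamma_q}(\hat Y_q)$. Here $\hat Y_q$ is the empirical law of the $q$th whitened projection, and
$$J^{(2)}_\gamma(Y)=\sup_g\big\{E\,g(Y)-\Lambda(g)-\gamma\|g''\|_2^2\big\}.\tag{9}$$
For $Q^*=T$ this is the ProDenICA objective.

**Theorem 4.** *For every $\gamma_1,\gamma_2>0$ and $T\ge2$, there is a model satisfying Assumptions 1–3, with $Q=2$ and sources that are finite normal mixtures, for which Spline-LCA with $Q^*=2$ is inconsistent. For iid samples, almost surely no limit point of $\hat C$ at the global maximizers is a signed row permutation of $[I_2,0]$.*

## 6 Discussion

Inequality (5) lets the penalized likelihood order independent components much as variance orders principal components. The smoothing level affects the asymptotic variance and can affect the order of the sources. With Gaussian noise, it does not affect whether the fitted components are true sources.

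Our results concern the exact global maximizer of (6), without binning. The problem is concave in the tilts but not in $B$, and we give no algorithmic guarantee or numerical study. We do not claim semiparametric efficiency. Theorem 4 concerns fixed smoothing parameters, so it does not cover penalties that vanish with $n$ or are chosen by effective degrees of freedom. The limiting distribution with both $Q^*>Q$ and $T\to\infty$ remains open.

## References

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Chen, A. and Bickel, P. J. (2005). Consistent independent component analysis and prewhitening. *IEEE Trans. Signal Process.*, 53:3625–3632.

Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *Ann. Statist.*, 34:2825–2855.

Cruces, S., Cichocki, A., and Amari, S. (2001). The minimum entropy and cumulants based contrast functions for blind source extraction. *Lecture Notes in Computer Science*, 2085.

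Dembo, A., Cover, T. M., and Thomas, J. A. (1991). Information theoretic inequalities. *IEEE Trans. Inform. Theory*, 37:1501–1518.

Donoho, D. (1981). On minimum entropy deconvolution. In *Applied Time Series Analysis II*. Academic Press.

Dudík, M., Phillips, S. J., and Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.*, 8:1217–1260.

Hastie, T. and Tibshirani, R. (2003). Independent components analysis through product density estimation. *Adv. Neural Inf. Process. Syst.*, 15.

Huber, P. J. (1985). Projection pursuit. *Ann. Statist.*, 13:435–475.

Jha, A., Besserve, M., and Buchholz, S. (2026). Linear independent component analysis via optimal transport. arXiv:2607.14081.

Jin, Z., Risk, B. B., and Matteson, D. S. (2017). Optimization and testing in linear non-Gaussian component analysis. arXiv:1712.08837.

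Koenker, R. and Mizera, I. (2007). Density estimation by total variation regularization. In *Advances in Statistical Modeling and Inference*. World Scientific.

Laplante, F., Ambroise, C., and Humbert, P. (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.

Miettinen, J., Taskinen, S., Nordhausen, K., and Oja, H. (2015). Fourth moments and independent component analysis. *Statist. Sci.*, 30:372–390.

Nordhausen, K., Oja, H., Tyler, D. E., and Virta, J. (2017). Asymptotic and bootstrap tests for the dimension of the non-Gaussian subspace. arXiv:1701.06836.

Pham, D.-T. (2006). Blind partial separation of instantaneous mixtures of sources. *Lecture Notes in Computer Science*, 3889.

Risk, B. B., Matteson, D. S., and Ruppert, D. (2015). Linear non-Gaussian component analysis via maximum likelihood. arXiv:1511.01609.

Samworth, R. J. and Yuan, M. (2012). Independent component analysis via nonparametric maximum likelihood estimation. *Ann. Statist.*, 40:2973–3002.

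Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.*, 10:795–810.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control*, 2:101–112.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Zolotarev, V. M. (1976). Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces. *Theory Probab. Appl.*, 21:721–737.

# Supplement

## A Proofs

### A.1 Proofs for Section 3

For $g\in\mathcal G$ put $g^\circ(x)=g(x)-g'(0)x-g''(0)x^2/2$. Integrating $g'''$ and using the Cauchy–Schwarz inequality gives
$$|(g^\circ)^{(m)}(x)|\le|x|^{2-m}\min\{K,\|g'''\|_2|x|^{1/2}\},\qquad m=0,1,2.\tag{S.1}$$
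On each bounded subset of $\mathcal G$, therefore,
$$|g^{(m)}(x)|\le C(1+|x|)^{\rho-m},\qquad g'(x)^2\le C(1+|x|)^\rho.\tag{S.2}$$
Convergence in $\mathcal H$ implies locally uniform convergence of $g$, $g'$ and $g''$.

Let $\mathcal V$ be the convex set of laws $\nu$ with a finite third moment and $D(\nu)<\infty$. We have $\Lambda(g)=\sup_{\nu\in\mathcal V}\{\int g\,d\nu-D(\nu)\}$. Jensen's inequality gives one direction, and the densities proportional to $\phi e^g1_{[-t,t]}$, $t\to\infty$, give the other. Hence
$$\ell(Y,g)=\inf_{\nu\in\mathcal V}L(g,\nu),\qquad L(g,\nu)=E\,g(Y)-\int g\,d\nu+D(\nu)-\Omega(g).\tag{S.3}$$
The set $\mathcal G$ is convex, and it is closed by Fatou's lemma. On it, each $L(\cdot,\nu)$ is concave and, by (S.2), continuous. So $L(\cdot,\nu)$ and $\ell(Y,\cdot)$ have weakly closed superlevel sets.

Let $\nu_1,\dots,\nu_4$ be the normal laws whose first two moments are $(\pm\frac12,1)$, $(0,\frac12)$ and $(0,\frac32)$. By (S.1),
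$$\min_{i\le4}L(g,\nu_i)\le C(1+\|g'''\|_2)-\tfrac14\max\{|g'(0)|,|g''(0)|\}-\gamma\|g'''\|_2^2,\tag{S.4}$$
where $C$ depends only on $K$ and a bound for $E|Y|^\rho$. The superlevel sets of this minimum, and those of $\ell(Y,\cdot)$, are therefore weakly compact.

**Proof of Proposition 1.** Since $\ell(Y,0)=0$, weak compactness gives a maximizer and $0\le J(Y)<\infty$. By Hölder's inequality and the normalization $g(0)=0$, $\Lambda$ is strictly convex where it is finite. This gives uniqueness.

Let $Y_n\to Y$ in $\mathcal P$. By (S.4), the maximizers $g_n=g_{Y_n}$ are bounded. An optimal coupling, Hölder's inequality and (S.2) show that $Eg(Y_n)\to Eg(Y)$ uniformly on bounded subsets of $\mathcal G$. Hence $J(Y_n)\to J(Y)$ and $\ell(Y,g_n)\to J(Y)$. Every weak limit point of $g_n$ is then $g_Y$, so $g_n'(0)$ and $g_n''(0)$ converge. Concavity gives
$$J(Y)\ge\ell\Big(Y,\frac{g_n+g_Y}2\Big)\ge\frac{\ell(Y,g_n)+J(Y)}2+\frac\gamma4\|g_n'''-g_Y'''\|_2^2,$$
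so $g_n\to g_Y$ in $\mathcal H$.

By Jensen's inequality, and because $Y$ and $G$ share two moments,
$$\ell(Y,g)\le E\,g^\circ(Y)-E\,g^\circ(G)-\Omega(g).\tag{S.5}$$
If $Y$ is Gaussian, this shows $g_Y=0$, and hence $\Omega(g_Y)=0$. If $\Omega(g_Y)=0$, then $g_Y^\circ=0$, so $J(Y)=0$. Finally suppose $J(Y)=0$ and let $h\in C_c^\infty$. For small $|t|$, the function $t\{h-h(0)\}$ lies in $\mathcal G$. Differentiating $\ell$ along it at $t=0$ gives $Eh(Y)=Eh(G)$, so $Y$ is Gaussian. ∎

**Lemma 1.** *For $Y\in\mathcal P$ and $c>J(Y)$, there is $V\in\mathcal V$ with mean zero and variance one such that*
$$E\,g(Y)-E\,g(V)\le c-D(V)+\Omega(g)\qquad\text{for all }g\in\mathcal G.$$

**Proof.** By (S.3), the weakly closed sets $\{g\in\mathcal G:L(g,\nu)\ge c\}$ have empty intersection. Those for $\nu_1,\dots,\nu_4$ have weakly compact intersection. So there are finitely many laws $\nu_1,\dots,\nu_m$ with $\min_iL(g,\nu_i)<c$ for every $g$.

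The set of $x\in\mathbb R^m$ for which some $g\in\mathcal G$ satisfies $x_i\le L(g,\nu_i)$ for all $i$ is convex and disjoint from $[c,\infty)^m$. A separating hyperplane gives probability weights $w_i$ with $\sum_iw_iL(g,\nu_i)\le c$ for all $g$. Since $D$ is convex, $V\sim\sum_iw_i\nu_i$ satisfies the stated inequality. Applying it to all multiples of $x$ and of $x^2$ gives $EV=0$ and $EV^2=1$. ∎

**Proof of Theorem 1.** Discard the zero coefficients and fix $\varepsilon>0$. Take $V_j$ from Lemma 1 for $Y_j$ and $c=J(Y_j)+\varepsilon$, with all variables independent. Put $V=\sum_ja_jV_j$. By (3), $V\in\mathcal V$ and $D(V)\le\sum_ja_j^2D(V_j)$.

With $g=g_Y$, define
$$H_j=\sum_{l<j}a_lV_l+\sum_{l>j}a_lY_l,\qquad h_j(x)=a_j^{-2}E\{g(a_jx+H_j)-g(H_j)\}.$$
By (S.2) and Fubini's theorem, $h_j'''(x)=a_jE\,g'''(a_jx+H_j)$ almost everywhere. Jensen's inequality and a change of variable give
$$\|h_j'''\|_1\le\|g'''\|_1,\qquad\Omega(h_j)\le|a_j|\,\Omega(g).$$
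In particular $h_j\in\mathcal G$. Replacing the $Y_j$ by the $V_j$ one at a time, and applying Lemma 1, we get
$$E\,g(Y)-E\,g(V)=\sum_ja_j^2\{E\,h_j(Y_j)-E\,h_j(V_j)\}\le\sum_ja_j^2\{J(Y_j)+\varepsilon-D(V_j)+|a_j|\Omega(g)\}.$$
By (S.3), $J(Y)\le Eg(Y)-Eg(V)+D(V)-\Omega(g)$. Together these give
$$J(Y)\le\sum_ja_j^2J(Y_j)+\varepsilon-\Big(1-\sum_j|a_j|^3\Big)\Omega(g).$$
Let $\varepsilon\downarrow0$. ∎

**Proof of Corollary 1.** Put $Y_t=\sqrt{1-t}\,Y+\sqrt t\,G$ and $g=g_Y$. Theorem 1 gives $\ell(Y_t,g)\le J(Y_t)\le(1-t)J(Y)$. That is, $Eg(Y_t)-Eg(Y)\le-tJ(Y)$. With $u=Y_t-Y$, the left side equals
$$(\sqrt{1-t}-1)\,E\,Yg'(Y)+E\,u^2\int_0^1(1-v)g''(Y+vu)\,dv.$$
We have $u^2/t\to G^2$, and $u^2|g''(Y+vu)|/t\le C(1+|Y|+|G|)^\rho$. Dividing by $t$ and letting $t\downarrow0$ gives $\frac12\{Eg''(Y)-EYg'(Y)\}\le-J(Y)$. ∎

### A.2 Proofs for Section 4

Let $\hat\Sigma$ be the sample covariance of the $Z_i$. For $c\ne0$, put $Y_c=c^\top Z/|c|$, and let $\hat Y_c$ be the empirical law of $c^\top(Z_i-\bar Z)/(c^\top\hat\Sigma c)^{1/2}$. Then $\hat C$ maximizes $\sum_qJ(\hat Y_{c_q})$ subject to $C\hat\Sigma C^\top=I$.

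**Lemma 2.** *Under either scheme, $\|\hat\Sigma-I\|_{\rm op}\to0$. Uniformly in $c$,*
$$\mathcal W_\rho(\hat Y_c,Y_c)\to0,\qquad J(\hat Y_c)-J(Y_c)\to0,\qquad\|g_{\hat Y_c}-g_{Y_c}\|\to0.$$

**Proof.** The laws $Y_c$ lie in a compact set $\mathcal Y\subset\mathcal P$ that does not depend on $n$. Under Scheme II it is $\{a^\top S+(1-|a|^2)^{1/2}G:|a|\le1\}$. By Proposition 1, the last two limits follow from the Wasserstein limit. Recall that $\mathcal W_\rho$ convergence is weak convergence together with convergence of $\rho$th absolute moments (Villani, 2009, Theorem 6.9).

Under Scheme I, the ergodic theorem gives $\mathcal W_\rho$ convergence of the empirical law of $Z$, as well as $\bar Z\to0$ and $\hat\Sigma\to I$. Projections on unit vectors are 1-Lipschitz, so the claim follows.

Under Scheme II, $E|\bar Z|^2=T/n$. Also, for every bounded measurable $w$,
$$\|\mathbb E_n\,w(S)ZZ^\top-E\,w(S)ZZ^\top\|_{\rm op}\to0.\tag{S.6}$$
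Indeed, the source block obeys the law of large numbers, and the cross block has expected squared Frobenius norm $O(T/n)$. For the noise block, recall that the sample second-moment matrix of an isotropic vector with bounded sub-Gaussian norm has operator-norm error $O_p(\sqrt{T/n}+T/n)$ (Vershynin, 2018, Theorem 4.7.1). Apply this to $N$ and, after rescaling, to $\{1+\|w\|_\infty+w(S)\}^{1/2}N$, and subtract. Taking $w=1$ gives $\|\hat\Sigma-I\|_{\rm op}\to0$.

Half-spaces have VC dimension $T+1$, so their empirical probabilities have uniform error $O_p(\sqrt{T/n})$ (Vershynin, 2018, Theorem 8.3.23). Consider any sequence of samples along which this error, $|\bar Z|$ and $\|\hat\Sigma-I\|_{\rm op}$ tend to zero, and any vectors $c_n$. Each subsequence has a further subsequence on which $Y_{c_n}$ converges to some $Y\in\mathcal Y$. There $\hat Y_{c_n}\to Y$ weakly, and hence in $\mathcal W_2$, because all second moments equal one. This proves uniform convergence. ∎

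**Proof of Theorem 2.** It suffices to work along a sequence of samples on which the limits of Lemma 2 hold, and to identify all subsequential limits.

(a) We have $\hat C\hat C^\top\to I$. Pass to a subsequence on which the first $Q$ entries of each $\hat c_q$ converge to a vector $a_q$, and
$$Y_{\hat c_q}\to Y_q=a_q^\top S+\beta_qN_q,\qquad\beta_q=(1-|a_q|^2)^{1/2}.$$
Here $N_q$ is a unit projection of $N$ under Scheme I and is standard normal under Scheme II. The term is omitted if $\beta_q=0$. Put $m_j=\sum_qa_{qj}^2$ and $m_0=\sum_q\beta_q^2$. Then $m_j\le1$ for $j\ge1$, and $\sum_{j=0}^Qm_j=Q^*$.

Compare $\hat C$ with the first $Q^*$ rows of $\hat\Sigma^{-1/2}$, and then apply Theorem 1 to each $Y_q$. This gives
$$\sum_{j\le k}J_j\le\sum_qJ(Y_q)\le\sum_{j=1}^Qm_jJ_j+m_0J_N.\tag{S.7}$$
If $Q^*\le Q$, then $J_k>J_N$ under either hypothesis, and the right side minus the left equals
$$\sum_{j=1}^Q(m_j-1_{\{j\le k\}})(J_j-J_k)+m_0(J_N-J_k).$$
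If $Q^*>Q$, then $J_N=0$ and the difference is $\sum_{j=1}^Q(m_j-1)J_j$. In both cases every term is nonpositive, so every term vanishes. Thus $m_0=0$ in the first case, and $m_1=\dots=m_Q=1$ in the second.

Equality holds throughout (S.7), so $J(Y_q)=\sum_ja_{qj}^2J_j$ for every $q$. If $a_q\ne0$, this is positive, and so is $\Omega(g_{Y_q})$. Then (5) forces $\sum_j|a_{qj}|^3+\beta_q^3=1$, which makes $a_q$ a signed coordinate vector. If $a_q=0$, we are in the second case and $Y_q$ is Gaussian.

Exactly $k$ rows therefore select a source. These sources are distinct because $m_j\le1$, and their values of $J$ sum to $J_1+\dots+J_k$. The ordering of the rows, Lemma 2 and Proposition 1 now give every assertion of (a).

(b) By Lemma 2, each limit point of $\hat C$ maximizes $\sum_qJ(c_q^\top Z)$ over matrices with orthonormal rows. A selection of sources has value at most $J_1+\dots+J_{Q^*}$. The first $Q^*-1$ sources together with the best noise direction have a larger value. ∎

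Two further lemmas control the estimated tilts. Put $r_n=\sqrt{T/n}$, and let
$$\kappa_t(y)=(y-t)_+\quad(t\ge0),\qquad\kappa_t(y)=(t-y)_+\quad(t<0).$$
Taylor's formula then reads $h(y)=h(0)+h'(0)y+\int h''(t)\kappa_t(y)\,dt$.

**Lemma 3.** *Let $Y\in\mathcal P$. Let $V$ be an independent vector of dimension at most $T$, with mean zero and identity covariance, and take an iid sample of $(Y,V)$. Suppose the random functions $h_n\in\mathcal H$ satisfy $\|h_n\|=o_p(1)$ and $P(\|h_n'''\|_1\le3K)\to1$. Then $|\mathbb E_nh_n'(Y)V|=o_p(r_n)$.*

**Proof.** With $\Psi(t)=\mathbb E_n\kappa_t(Y)V$,
$$\mathbb E_nh_n'(Y)V=h_n'(0)\,\mathbb E_nV+h_n''(0)\,\mathbb E_nYV+\int h_n'''(t)\Psi(t)\,dt.$$
The first two terms are $o_p(r_n)$, and $E|\Psi(t)|^2\le r_n^2E\kappa_t(Y)^2$. If $K=\infty$, then $E\int|\Psi|^2\le r_n^2E|Y|^3/3$, and the Cauchy–Schwarz inequality finishes the proof.

If $K<\infty$, the same argument handles $|t|\le t_0$ for any fixed $t_0>0$. For $t>t_0$, we have $\kappa_t(y)=\int_t^\infty y1_{\{y>v\}}\,tv^{-2}\,dv$, and the weight $tv^{-2}$ integrates to one. Hence
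$$\sup_{t>t_0}|\Psi(t)|\le\sup_{v>t_0}|\mathbb E_nY1_{\{Y>v\}}V|.$$
Condition on the $Y_i$ and sort them in decreasing order. The averages on the right become partial sums of independent centered vectors. Doob's inequality bounds the second moment of their supremum by $4r_n^2EY^21_{\{Y>t_0\}}$. Negative $t$ is treated in the same way.

On the event $\|h_n'''\|_1\le3K$, the integral over $|t|>t_0$ is thus bounded by a variable with mean at most $CKr_n(EY^21_{\{|Y|>t_0\}})^{1/2}$. Let $t_0\to\infty$. ∎

**Lemma 4.** *Let $\mathcal F=\{h\in C^1:|h(0)|\le1,\ |h'(x)|\le(1+|x|)^2\}$. Let $N$ be standard normal of fixed dimension, and let $V$ be an independent scalar with $EV^2<\infty$. For iid samples,*
$$\sup_{h\in\mathcal F,\ |u|\le2}|(\mathbb E_n-E)\,h(u^\top N)V|=O_p(n^{-1/2}).$$

**Proof.** Use the norm $\sup_x|h(x)|/(1+|x|)^9$ and put $t_0=\varepsilon^{-1/6}$. Since $|h(x)|\le(1+|x|)^3$, this ratio is at most $\varepsilon$ outside $[-t_0,t_0]$. Inside, the functions have Lipschitz constant $(1+t_0)^2$. So $\mathcal F$ has an $O(\varepsilon)$-net with log-cardinality $O(t_0^3/\varepsilon)=O(\varepsilon^{-3/2})$.

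Combining it with an $\varepsilon$-net for $u$ gives brackets of width $C\varepsilon(1+|N|)^9|V|$, whose $L^2$ norm is $O(\varepsilon)$. The square root of the log bracketing number is therefore integrable at zero. Such a class is Donsker (van der Vaart, 1998, Theorem 19.5). ∎

**Proof of Theorem 3.**

*Step 1: standardization.* Let $\hat\Sigma_0$ be the block-diagonal part of $\hat\Sigma$, with $k$ blocks of size one and a last block of size $T-k$. Put $\tilde Z=\hat\Sigma_0^{-1/2}(Z-\bar Z)$. Its sample covariance is $I+R$, where $R$ vanishes on the diagonal blocks. For $q\le k$, $S_q$ is independent of the vector $Z_{-q}$ of the other coordinates, so $E|\mathbb E_nS_qZ_{-q}|^2\le r_n^2$. Hence
$$R_{-q,q}=\mathbb E_nS_qZ_{-q}+o_p(r_n),\qquad\|R\|_F=O_p(r_n).$$

Put $a_q=\hat\Sigma_0^{1/2}\hat c_q$. For $q\le k$ write $a_q=e_q+d_q$, and let $\varepsilon_n=r_n+\max_{q\le k}|d_q|$. Theorem 2 gives $\varepsilon_n=o_p(1)$. The constraints $a_q^\top(I+R)a_j=1_{\{q=j\}}$ yield
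$$d_{qj}+d_{jq}+R_{qj}=o_p(\varepsilon_n)\quad(q,j\le k),\qquad a_{jq}=O_p(\varepsilon_n)\quad(q\le k<j\le Q^*).\tag{S.8}$$
In particular $d_{qq}=o_p(\varepsilon_n)$.

The rows maximize (6) with the fitted tilts held fixed. With $v_q=\mathbb E_n\hat g_q'(a_q^\top\tilde Z)\tilde Z$, the Lagrange conditions are
$$v_q=(I+R)\sum_{j\le Q^*}\theta_{qj}a_j,\qquad\theta_{qj}=a_j^\top v_q=\theta_{jq}.\tag{S.9}$$

*Step 2: expansion of $v_q$ for $q\le k$.* We have
$$v_q=\mathbb E_n\hat g_q'(\tilde Z_q)\tilde Z+\Gamma_qd_q,\qquad\Gamma_q=\mathbb E_nw\tilde Z\tilde Z^\top,\qquad w=\int_0^1\hat g_q''(\tilde Z_q+td_q^\top\tilde Z)\,dt.$$
We claim that $\|\Gamma_q-E\,g_q''(S_q)ZZ^\top\|_{\rm op}=o_p(1)$. Under Scheme I, the integrand converges locally uniformly in $Z$ and is bounded by $C(1+|Z|)^\rho$. Truncation and the law of large numbers prove the claim.

Under Scheme II, $w$ is bounded with probability tending to one. Moreover $\mathbb E_n|w-g_q''(S_q)|=o_p(1)$. This follows from the bound $|\hat g_q''(x)-g_q''(x)|\le\|\hat g_q-g_q\|(1+|x|^{1/2})$, the $\frac12$-Hölder continuity of $g_q''$, and $\mathbb E_n\{(d_q^\top\tilde Z)^2+(\tilde Z_q-S_q)^2\}=o_p(1)$. For unit vectors $u$,
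$$\mathbb E_n|w-g_q''(S_q)|(u^\top\tilde Z)^2\le t_0^2\,\mathbb E_n|w-g_q''(S_q)|+C\,\mathbb E_n(u^\top\tilde Z)^21_{\{|u^\top\tilde Z|>t_0\}}.$$
By Lemma 2 and compactness of $\mathcal Y$, the last term tends to zero uniformly in $u$ as $n\to\infty$ and then $t_0\to\infty$. So we may replace $w$ by $g_q''(S_q)$. Since $\sup_{|u|=1}\mathbb E_n\{u^\top(\tilde Z-Z)\}^2=o_p(1)$, we may also replace $\tilde Z$ by $Z$. The claim now follows from (S.6).

By independence, row $j\ne q$ of $E\,g_q''(S_q)ZZ^\top$ is $\delta_qe_j^\top$. Next define $h_n\in\mathcal H$ by
$$h_n'(s)=\hat g_q'\{(s-\bar S_q)/\hat\sigma_q\}-g_q'(s).$$
Translations and dilations are strongly continuous in $L^2$, so Theorem 2 shows that $h_n$ satisfies the hypotheses of Lemma 3. Also $\mathbb E_n\hat g_q'(\tilde Z_q)\to\eta_q$ and $\mathbb E_n\hat g_q'(\tilde Z_q)\tilde Z_q\to\lambda_q$, by (S.2) and truncation. Therefore
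$$\mathbb E_n\hat g_q'(\tilde Z_q)\tilde Z_{-q}=\mathbb E_n\{g_q'(S_q)-\eta_q\}Z_{-q}+o_p(r_n).$$
Put $U_{qj}=\mathbb E_n\psi_q(S_q)Z_j$ for $j\ne q$. This vector has norm $O_p(r_n)$. We have shown that
$$v_{qq}=\lambda_q+o_p(1),\qquad v_{qj}=U_{qj}+\lambda_qR_{qj}+\delta_qd_{qj}+o_p(\varepsilon_n)\quad(j\ne q).\tag{S.10}$$
Here and below, remainders indexed by a coordinate $j$ are controlled in Euclidean norm.

*Step 3: surplus rows.* Suppose $q\le Q<j\le Q^*$, so that $T$ is fixed and $N$ is Gaussian. We show that
$$\theta_{qj}=o_p(\varepsilon_n).\tag{S.11}$$
By Theorem 2, $\|\hat g_j\|=o_p(1)$. Truncation and (S.2) then give
$$v_j=o_p(1),\qquad\mathbb E_n|\tilde Z|^2\sup_{|x|\le2|\tilde Z|}|\hat g_j''(x)|=o_p(1).$$
Split $a_j=(\alpha_j,b_j)$ and $\tilde Z=(\tilde S,\tilde N)$ into source and noise coordinates. By (S.8), $\alpha_j=O_p(\varepsilon_n)$. The mean value theorem gives
$$\theta_{qj}=a_q^\top v_j=\mathbb E_n\hat g_j'(b_j^\top\tilde N)\tilde Z_q+o_p(\varepsilon_n).$$

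With probability tending to one, $b_j^\top\tilde N=u^\top N+m$ with $|u|\le2$ and $|m|\le1$. By (S.1), $x\mapsto\hat g_j'(x+m)$ then belongs to $3\|\hat g_j\|\mathcal F$. Apply Lemma 4 with $V=S_q$, for which the population mean is zero, and with $V=1$ to handle the term in $\bar S_q=O_p(n^{-1/2})$. The last average is then $\|\hat g_j\|O_p(n^{-1/2})$, which proves (S.11).

*Step 4: solution of the equations.* For distinct $q,j\le k$, (S.8) and (S.10) give
$$\theta_{qj}=v_{qj}+\lambda_qd_{jq}+o_p(\varepsilon_n)=U_{qj}-\tau_qd_{qj}+o_p(\varepsilon_n).$$
Equating this with $\theta_{jq}$ and using (S.8) again,
$$(\tau_q+\tau_j)d_{qj}=U_{qj}-U_{jq}-\tau_jR_{qj}+o_p(\varepsilon_n).\tag{S.12}$$

Now take the coordinates $j>k$ in (S.9). We have $\theta_{qq}=\lambda_q+o_p(1)$. The other source rows contribute $O_p(\varepsilon_n^2)$, and the surplus rows contribute $o_p(\varepsilon_n)$ by (S.11). Hence $v_{qj}=\lambda_q(d_{qj}+R_{qj})+o_p(\varepsilon_n)$. Comparison with (S.10) gives
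$$\tau_qd_{qj}=U_{qj}+o_p(\varepsilon_n)\qquad(j>k).\tag{S.13}$$

All $\tau_q$ are positive. So (S.12), (S.13) and $d_{qq}=o_p(\varepsilon_n)$ imply $\varepsilon_n=O_p(r_n)+o_p(\varepsilon_n)$, and thus $\varepsilon_n=O_p(r_n)$. Since $\hat c_q=\hat\Sigma_0^{-1/2}(e_q+d_q)$, expansion (7) follows.

For fixed $T$, apply the central limit theorem. The three terms in the numerator of $\zeta_{qj}$ are uncorrelated because $E\,S_q\psi_q(S_q)=0$, which gives (8). If $T\to\infty$, condition on the sources. The last $T-Q$ entries of $\mathbb E_n\zeta_q$ are then iid centered normal with variance $\mathbb E_n\psi_q(S_q)^2/(n\tau_q^2)$. The other $Q$ entries are $O_p(n^{-1/2})=o_p(r_n)$. The law of large numbers gives the last assertion. ∎

**Proof of Corollary 2.** Let $j>Q$, and keep the notation of Step 3. We now know that $\alpha_j=O_p(n^{-1/2})$ and $|b_j|=1+O_p(n^{-1/2})$. The sample mean and covariance of the Gaussian noise also converge at this rate. So, with $u=b_j/|b_j|$,
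$$a_j^\top\tilde Z_i=u^\top N_i+\Delta_i,\qquad|\Delta_i|\le O_p(n^{-1/2})(1+|Z_i|)$$
uniformly in $i$. Finite variance implies $\max_i|Z_i|=o_p(\sqrt n)$, so $\max_i|\Delta_i|=o_p(1)$.

Put $x=\|\hat g_j'''\|_2$. By (S.1), with probability tending to one,
$$|\mathbb E_n\hat g_j^\circ(a_j^\top\tilde Z)-\mathbb E_n\hat g_j^\circ(u^\top N)|\le x\,\mathbb E_n(1+|N|)^{3/2}|\Delta|=x\,O_p(n^{-1/2}).$$
Also $\hat g_j^\circ\in x\mathcal F$. Lemma 4 and (S.5) give
$$\hat J_j\le x\,O_p(n^{-1/2})-\gamma x^2\le O_p(1/n).$$
For $q\le Q$ we have $\hat J_q\to J_q>0$, and the claim about $\hat Q$ follows. ∎

**Proof of Proposition 2.** Drop the index $q$, write $g_\gamma$ for the maximizer, and let $\ell_0$ be the unpenalized criterion. The difference $\ell_0(g^*)-\ell_0(g)$ is a Kullback–Leibler divergence, or is infinite. It vanishes only at $g=g^*$. Optimality of $g_\gamma$ gives
$$0\le\ell_0(g^*)-\ell_0(g_\gamma)\le\gamma\big\{\|(g^*)'''\|_2^2-\|g_\gamma'''\|_2^2\big\}.$$
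Thus $\|g_\gamma'''\|_2\le\|(g^*)'''\|_2$, and $g_\gamma$ is bounded by (S.4). Every weak limit point maximizes $\ell_0$, so it equals $g^*$. The norm bound upgrades weak convergence to strong convergence.

By (S.2), $\tau$ and $\omega$ converge to their values at $g^*$. If $f$ is the source density, then $(g^*)'(x)=f'(x)/f(x)+x$. Integration by parts, justified by (S.2), gives $\eta=\lambda=0$ and $\omega=-\delta=I-1$. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 4.** In (9) we may take $g(0)=0$ and use the Hilbert norm $\{g'(0)^2+\|g''\|_2^2\}^{1/2}$. Since $|g'(x)-g'(0)|\le\|g''\|_2|x|^{1/2}$, the functional $\Lambda$ is finite, continuous and differentiable along lines. Cubic splines are dense in this space, so restricting to them does not change the supremum.

Let $Y$ be any variable with mean zero and $E|Y|^{3/2}<\infty$. Using the normal laws with means $\pm1$ and variance one as in (S.4), we bound the criterion by
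$$C(1+\|g''\|_2)-|g'(0)|-\gamma\|g''\|_2^2.$$
As in Proposition 1, it follows that the maximizer exists and is unique, and that $J^{(2)}_\gamma$ is $\mathcal W_{3/2}$-continuous on such laws.

*Step 1: expansion at a point mass.* Let $g_0$ be the maximizer for $Y=0$, and put $p_0=\phi e^{g_0-\Lambda(g_0)}$. This density is bounded, has all exponential moments, and is even by uniqueness. Write $F_Y(t)=E\kappa_t(Y)$ and $F(t)=\int\kappa_tp_0$. Then
$$F(t)=F(0)-|t|/2+O(t^2).$$
The first-order condition is $\int hp_0+2\gamma\int g_0''h''=0$ for all $h$. It gives $g_0''=-F/(2\gamma)$. It also shows that, for mean-zero $Y$, the criterion at $g_0+h$ equals
$$J^{(2)}_\gamma(0)-\frac1{2\gamma}\int FF_Y+\int h''F_Y-\gamma\|h''\|_2^2-\Big\{\log\int e^hp_0-\int hp_0\Big\}.\tag{S.14}$$
The term in braces is nonnegative. The two terms before it have maximum $\|F_Y\|_2^2/(4\gamma)$, attained at $h''=F_Y/(2\gamma)$, $h'(0)=0$.

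For $a\ge1$, let $\xi_a$ take each of the values $\pm a$ with probability $1/(2a^2)$, and the value zero otherwise. For $Y=\varepsilon\xi_a$ we have $F_Y(t)=(\varepsilon a-|t|)_+/(2a^2)$, so
$$\int F_Y=\frac{\varepsilon^2}2,\qquad\int|t|F_Y=\frac{a\varepsilon^3}6,\qquad\int F_Y^2=\frac{\varepsilon^3}{6a}.$$
The function $h$ above satisfies $|h(x)|\le\varepsilon^2|x|/(4\gamma)$, so for it the term in braces is $O(\varepsilon^4)$. Hence, for fixed $a$ and $\gamma$, (S.14) gives
$$J^{(2)}_\gamma(\varepsilon\xi_a)=J^{(2)}_\gamma(0)-\frac{F(0)}{4\gamma}\varepsilon^2+\frac{a+a^{-1}}{24\gamma}\varepsilon^3+O(\varepsilon^4).$$
Since $\sqrt2+1/\sqrt2>2$, we can fix $\varepsilon\in(0,1)$ such that
$$J^{(2)}_\gamma(\varepsilon\xi_{\sqrt2})>J^{(2)}_\gamma(\varepsilon\xi_1)\qquad\text{for }\gamma=\gamma_1,\gamma_2.\tag{S.15}$$

*Step 2: the sources.* For small $b>0$, let $S_1$ and $S_2$ be independent copies of
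$$\varepsilon\xi_1+bG+(1-\varepsilon^2-b^2)^{1/2}\xi_{1/b},$$
where the three summands are independent. This law is a non-Gaussian finite normal mixture with mean zero and variance one.

Since $E|\xi_{1/b}|^{3/2}=b^{1/2}$, we have $S_q\to\varepsilon\xi_1$ in $\mathcal W_{3/2}$ as $b\downarrow0$. The normalized sum or difference of two independent copies of $\xi_1$ has the law of $\xi_{\sqrt2}$. So $(S_1\pm S_2)/\sqrt2\to\varepsilon\xi_{\sqrt2}$ in the same metric.

By (S.15) and continuity, for small $b$ the population objective is strictly larger at the pair $(S_1\pm S_2)/\sqrt2$ than at any signed permutation of $(S_1,S_2)$. By the Wasserstein limit in Lemma 2, the sample objective converges uniformly, almost surely. Every limit point of its maximizers therefore maximizes the population objective, and none is a signed row permutation of $[I_2,0]$. ∎
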